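# Convex quadratic SDP with a Kronecker product Hessian and related problems: a nearly cubic algorithm for sparse constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized algorithm for convex quadratic semidefinite programs of order $n$ with $m$ linear constraints and quadratic term $\frac12X\bullet(UXU)$. Given a bound on the norm of an optimal solution, it finds an $\epsilon$-feasible, $\epsilon$-optimal matrix. It uses $\tilde O(m)$ applications of the constraint map and its adjoint, and $\tilde O(m^3+n^3)$ further operations in exact real arithmetic. The accuracy, the norms of the data and the bound on the solution enter only through logarithms. Neither nondegeneracy nor fast matrix multiplication is needed. In particular, the nearest correlation matrix to any symmetric matrix can be computed to high accuracy in $\tilde O(n^3)$ operations. The same bounds hold for feasible linear SDPs with a matrix upper bound. They also hold for minimizing $\mathrm{Tr}\,f(\mathcal A^Ty-C)$ over a ball, when $f$ is convex and Lipschitz and $f''$ is monotone on each of a fixed number of intervals. This includes matrix approximation in the nuclear norm and in each fixed Schatten norm.

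**Keywords:** quadratic semidefinite programming, nearest correlation matrix, trace functions, low rank updates, cutting planes

**AMS subject classification:** 90C22, 90C25, 90C60, 68W20

## 1 Introduction

Write $\mathcal S^n$ for the real symmetric $n\times n$ matrices, with inner product $X\bullet Y=\mathrm{Tr}(X^TY)$. Write $P\circledast Q$ for the operator $M\mapsto(PMQ^T+QMP^T)/2$. Given a linear map $\mathcal A:\mathcal S^n\to\mathbb R^m$ and a positive semidefinite operator $\mathcal Q$, we study the convex quadratic semidefinite program (QSDP)

$$\min\{\tfrac12X\bullet\mathcal Q(X)+C\bullet X:\ \mathcal A(X)=b,\ X\succeq0\}\tag{1}$$

and the upper-bounded linear SDP

$$\min\{C\bullet X:\ \mathcal A(X)=b,\ 0\preceq X\preceq U\}.\tag{2}$$

The usual conversions of these problems to standard form add $\Theta(n^2)$ constraints. Toh, Tütüncü and Todd [25] showed how to avoid this for (2), and for (1) when $\mathcal Q=U\circledast U$ with $U\succeq0$. In both cases the Newton system involves a sum of two Kronecker products, which can be inverted. Their method still needs dense eigenvalue decompositions at every iteration. They pointed out that these can dominate the cost [25, Remark 5.1(c)], and they asked whether methods with cheaper iterations, such as the spectral bundle method [6], extend to QSDP.

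We show that both problems can be solved to high accuracy in $\tilde O(m+n)$ iterations that consist of matrix-vector products and low rank updates. Only polylogarithmically many eigenvalue decompositions are needed in the whole run. If one application of $\mathcal A$ or $\mathcal A^T$ costs $T_{\mathcal A}$, the total cost is

$$\tilde O(mT_{\mathcal A}+m^3+n^3).\tag{3}$$

Thus, when $m=O(n)$ and $T_{\mathcal A}=O(n^2)$, the entire problem costs as much as one iteration of the method in [25], up to logarithmic factors. All ten classes of test problems in that paper satisfy these two conditions.

The algorithm is randomized, and its output satisfies the linear constraints to within $\epsilon$. For (2) we assume only feasibility. For (1) we assume a known bound on the norm of some optimal solution. A general $\mathcal Q$ with $U\circledast U\preceq\mathcal Q\preceq\chi\,U\circledast U$, for given $U$ and $\chi$, costs $\sqrt\chi$ times (3), plus $\tilde O(\sqrt\chi)$ applications of $\mathcal Q$.

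We also show that these special problems govern a much larger class, namely

$$\min\{\mathrm{Tr}\,f(\mathcal A^Ty-C)-b^Ty:\ \|y\|_2\le R\}.\tag{4}$$

Suppose $f$ is convex and Lipschitz and $f''$ is monotone on each of a fixed number of intervals. Kinks and unbounded curvature are allowed. Then (4) reduces to logarithmically many upper-bounded QSDPs, and (3) holds again.

The difficulty is that the duals of (1) and (2) have gradients that depend on a full spectral decomposition of $\mathcal A^Ty-C$. In a linear SDP, by contrast, one eigenvector supplies a cut. Our iterations do not compute these gradients. We keep a primal matrix $X$ that matches $y$ only roughly, and we build a merit function that charges for the mismatch. Given a target point $z$, we either move $y$ towards $z$ and lower the merit function, or obtain a cut at $z$ from $X$ plus a random low rank term. The same function pays for the rank-two corrections that keep $X$ matched to $y$.

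Section 2 gives examples and earlier work. Section 3 introduces a model problem and the merit function. Sections 4 and 5 treat the primal and dual steps. Section 6 solves (1) and (2), and Section 7 solves (4).

We use the following conventions. The norms $\|\cdot\|_2$ and $\|\cdot\|_F$ are the Euclidean or spectral norm and the Frobenius norm. In each theorem, $\epsilon\le1$, and $\Lambda$ is a known upper bound on $m$, $n$, $1/\epsilon$, the scalar parameters and the norms of the data. Matrices in the data are measured in the Frobenius norm and linear maps in the induced norm. We may assume that $\Lambda$ exceeds any given absolute constant. The notation $\tilde O$ hides a fixed power of $\log\Lambda$, and each theorem holds with probability at least $1-1/\Lambda$. Real arithmetic operations, comparisons, square roots and Gaussian samples have unit cost. As in [25], a symmetric eigenvalue decomposition counts as $O(n^3)$ operations.

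## 2 Examples and existing work

The best known instance of (1) is the nearest correlation matrix problem

$$\min\{\|U^{1/2}(X-X_0)U^{1/2}\|_F:\ \mathrm{diag}(X)=(1,\dots,1)^T,\ X\succeq0\}.\tag{5}$$

It has been solved by alternating projections [7], a dual quasi-Newton method [18] and a semismooth Newton method [21]. Each uses an eigenvalue decomposition per iteration, and we know of no polylogarithmic worst-case bound on their iteration counts. Problem (2) arises when the sum of the $q$ largest eigenvalues of an affine matrix function is minimized [25, Section 6]. Problem (4) with $f(t)=|t|$ is nuclear norm approximation, for which a specialized interior-point method is given in [16].

To compare bounds, let $m=\Theta(n)$ and $T_{\mathcal A}=O(n^2)$, so that (3) is $\tilde O(n^3)$.

Interior-point methods for QSDP [13, 19] have a worst-case bound of $\tilde O(\sqrt n)$ iterations, each with dense factorizations. With conventional matrix multiplication this gives at best $\tilde O(n^{3.5})$, however well the Schur complement equation is preconditioned.

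The cutting plane methods of [11, 15], applied to the dual problem, take $\tilde O(m)$ steps with one spectral decomposition each. That is $\tilde O(n^4)$ operations conventionally, and $n^{3.25+o(1)}$ with the recent bound $\omega\le9/4$ on the exponent of matrix multiplication [20].

For *linear* SDP there are faster methods based on fast matrix multiplication [8, 10, 24]. Song and Zhang [24] reach $n^{3.25+o(1)}$ for dense constraints, and $\tilde O(n^{2.9})$ when $m\le n$ and the constraints have at most $n^2$ nonzeros. The standard forms of (1) and (2) have $\Theta(n^2)$ constraints, and there the best bound in these papers is $n^{4.5+o(1)}$.

For general constraint maps with $T_{\mathcal A}=O(n^2)$, the bound (3) therefore improves on those we know for (1), (2) and (4), even if they may use fast multiplication. For linear SDP, and for very simple constraints such as those of (5), we claim an improvement only under conventional multiplication.

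Several of our ingredients have precedents.

- Approximating the inverse Hessian by a short sum of Kronecker products was proposed in [25, Section 5.1]. We need a different sum, which is positive definite and can be updated cheaply.
- Adding a squared stationarity residual to a Lagrangian is due to Di Pillo and Grippo [4].
- Partial updating goes back to Karmarkar [12], and random trace estimation is due to Girard and Hutchinson (see [9]).
- Answering a query at a better point than the one requested is the idea of [3].
- Our cutting plane routine adapts that of Atkinson and Vaidya [1].

## 3 A model problem and a merit function

Let $\mathcal S$ be the space of symmetric block diagonal matrices with fixed block sizes and total order $n$. The data are a linear map $\mathcal A:\mathcal S\to\mathbb R^m$, a block diagonal matrix $P$, a vector $b$, a matrix $C\in\mathcal S$, and a matrix $\Gamma\in\mathcal S$ whose $j$th block is $\gamma_jI$ with $\gamma_j\ge0$. Put

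$$\mathcal B(X)=\mathcal A(PXP^T),\qquad Z(y)=\mathcal B^Ty-C,\qquad L(X,y)=Z(y)\bullet X-\tfrac12X\bullet\Gamma X-b^Ty.$$

With $\phi_\gamma(t)=\max_{0\le x\le1}(tx-\gamma x^2/2)$, define

$$F(y)=\max_{0\preceq X\preceq I}L(X,y)=\sum_j\mathrm{Tr}\,\phi_{\gamma_j}(Z_j(y))-b^Ty,\tag{6}$$

where $Z_j$ is the $j$th block of $Z$. Let $y_*$ minimize $F$ over $\|y\|_2\le R$, and let $F_*=F(y_*)$.

**Theorem 3.1** *A point $y$ with $\|y\|_2\le R$ and $F(y)\le F_*+\epsilon$ can be found with $\tilde O(m)$ applications of $\mathcal A$ and $\mathcal A^T$ and $\tilde O(m^3+n^3)$ further operations. These include $O(\log\Lambda)$ eigenvalue decompositions.*

The proof is completed in Section 5.2. After enlarging $\Lambda$ we may assume $\|\mathcal B\|\le\Lambda$. The algorithm works in phases. In each phase, $\mathcal A,b,C,\Gamma$, and hence $F$, are divided by a number $\mu\ge\Lambda^{-3}/2$. From now on our symbols refer to the scaled data, so that

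$$\|Z(y)\|_2\le\Lambda^6\ \text{ for }\|y\|_2\le R,\qquad\gamma_j\le\Lambda^6,\qquad F\text{ is }\Lambda^6\text{-Lipschitz}.\tag{7}$$

We fix the constants

$$\kappa=\Lambda^7,\qquad\ell=\lceil\log_2\kappa\rceil,\qquad J=(2\ell+1)^2,\qquad\rho=J^9,\qquad\delta=J^{-11}.$$

For large $\Lambda$ we have $\max\{100,\,6+24\ell\}\le J\le\Lambda$.

### 3.1 A preconditioner for the Hessian

For $X\in\mathcal S$ with $0\prec X\prec I$, let $N_1=X^{-1}$, $N_2=(I-X)^{-1}$ and $N_3=\Gamma^{1/2}$. These matrices commute. Let $\tau=(\tau_1,\tau_2,1)$ range over the $J$ triples with $\tau_1,\tau_2\in\{2^{-\ell},\dots,2^\ell\}$, and let $\tau'=(1/\tau_1,1/\tau_2,1)$. Define

$$\mathcal H=\sum_{k=1}^3N_k\circledast N_k,\qquad K_\tau=\Big(\sum_{k=1}^3\tau_kN_k\Big)^{-1},\qquad\mathcal K=\sum_\tau K_\tau\circledast K_{\tau'}.$$

The operator $\mathcal H$ is the Hessian of $\frac12X\bullet\Gamma X-\ln\det X-\ln\det(I-X)$ on $\mathcal S$. For $E,G\in\mathcal S$, write $G_\tau=K_\tau^{1/2}GK_{\tau'}^{1/2}$ and

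$$|E|_{\rm p}=\max_k\|N_k^{1/2}EN_k^{1/2}\|_2,\qquad|G|_{\rm d}=\max_\tau\|G_\tau\|_2,\qquad\|G\|_{\mathcal K}^2=G\bullet\mathcal KG=\sum_\tau\|G_\tau\|_F^2.$$

Clearly $|G|_{\rm d}\le\|G\|_{\mathcal K}$. Since $\tau_kN_kK_\tau\preceq I$ and $\tau_k^{-1}N_kK_{\tau'}\preceq I$, every square matrix $M$ satisfies

$$\|N_k^{1/2}K_\tau^{1/2}MK_{\tau'}^{1/2}N_k^{1/2}\|\le\|M\|\tag{8}$$

in both the spectral and the Frobenius norm. We also have

$$|E\bullet\mathcal HE'|\le3\,\mathrm{rank}(E)\,|E|_{\rm p}|E'|_{\rm p}.\tag{9}$$

**Lemma 3.1** *Suppose the eigenvalues of $X$ lie in $[1/\kappa,1-1/\kappa]$. Then, for all $G\in\mathcal S$:*

*(a) $\frac16\mathcal H^{-1}\preceq\mathcal K\preceq J\mathcal H^{-1}$;*

*(b) $|\mathcal KG|_{\rm p}\le J|G|_{\rm d}$;*

*(c) $|G|_{\rm d}\le J|\mathcal H\mathcal KG|_{\rm d}$;*

*(d) $|\mathcal H^{-1}G|_{\rm p}\le J^2|G|_{\rm d}$.*

**Proof.** It suffices to consider one block, in an eigenbasis of $X$. Parametrize an eigenvalue $x$ by $s=\ln(x/(1-x))\in[-s_0,s_0]$, where $s_0=\ln(\kappa-1)\le\ell$. The corresponding eigenvalues of the $N_k$ are

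$$\nu_1(s)=1+e^{-s},\qquad\nu_2(s)=1+e^s,\qquad\nu_3(s)=\sqrt\gamma.$$

Put $\nu_\tau=\sum_k\tau_k\nu_k$. The operators $\mathcal H$ and $\mathcal K$ multiply the entry belonging to $(s,t)$ by

$$h(s,t)=\sum_k\nu_k(s)\nu_k(t)\qquad\text{and}\qquad c(s,t)=\sum_\tau\frac1{\nu_\tau(s)\nu_{\tau'}(t)},$$

respectively.

(a) Expanding the product gives $\nu_\tau(s)\nu_{\tau'}(t)\ge h(s,t)$, so $hc\le J$. For any $s,t\in[-s_0,s_0]$, some $\tau$ has $\tau_k$ within a factor $\sqrt2$ of $(\nu_k(t)/\nu_k(s))^{1/2}$ for $k=1,2$. For this $\tau$,

$$\nu_\tau(s)\nu_{\tau'}(t)\le2\Big(\sum_k\sqrt{\nu_k(s)\nu_k(t)}\Big)^2\le6h(s,t).$$

Hence $hc\ge1/6$.

(b) Apply (8) to each term of $\mathcal KG=\sum_\tau K_\tau^{1/2}G_\tau K_{\tau'}^{1/2}$.

(c) Let $\sigma=1/(hc)\le6$. From $|\nu_k'|\le\nu_k$ we get $|\partial_sh|\le h$ and $|\partial_sc|\le c$, so $|\partial_s\sigma|\le12$. Now

$$\sigma(s,t)=\sigma(-s_0,t)+\int_{-s_0}^{s_0}\mathbf 1[r\le s]\,\partial_s\sigma(r,t)\,dr.$$

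For fixed $r$, entrywise multiplication by the integrand deletes some rows and scales the columns by factors of modulus at most 12. So entrywise multiplication by $\sigma$ increases the spectral norm by a factor of at most $6+24\ell\le J$. This operation is $(\mathcal H\mathcal K)^{-1}$, and it commutes with the diagonal scalings $G\mapsto G_\tau$.

(d) Apply (b) and (c) to $\mathcal H^{-1}=\mathcal K(\mathcal H\mathcal K)^{-1}$. □

### 3.2 Centered pairs

For a pair $(X,y)$ with $0\prec X\prec I$ and $\|y\|_2\le R$, define the residual and the merit function by

$$G=Z(y)-\Gamma X+N_1-N_2,$$

$$V(X,y)=L(X,y)+\ln\det X+\ln\det(I-X)+\frac\rho2\|G\|_{\mathcal K}^2.\tag{10}$$

The sum of the first three terms of (10) is concave in $X$, with gradient $G$. As a function of $y$, $V$ is quadratic, with gradient

$$g=\mathcal B(X+\rho\mathcal KG)-b.$$

We call the pair *centered* if $|G|_{\rm d}\le\delta$.

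**Lemma 3.2** *(a) If $|G|_{\rm d}\le2\delta$, then the eigenvalues of $X$ lie in $[1/\kappa,1-1/\kappa]$.*

*(b) If the pair is centered, then $F(y)-Jn/2\le V(X,y)\le F(y)$.*

*(c) If the pair is centered, then for every $u\in\mathbb R^m$,*

$$F(u)\ge F(y)-8n+g^T(u-y)+\frac1{2J}\|\mathcal B^T(u-y)\|_{\mathcal K}.$$

**Proof.** (a) Let $v$ be a unit eigenvector of a block of $X$, with eigenvalue $x$. Let $\nu$ be the larger of $1/x$ and $1/(1-x)$. The smaller is at most 2. By (7) and the choice $\tau=(1,1,1)$,

$$\nu-2-2\Lambda^6\le|v^TGv|\le2\delta(\nu+2+\Lambda^3).$$

Hence $\nu\le\kappa$.

(b) For $E\in\mathcal S$ we have

$$L(X+E,y)-L(X,y)=(G-N_1+N_2)\bullet E-\tfrac12E\bullet\Gamma E.\tag{11}$$

Let $E_0=\mathcal H^{-1}G$, so that $|E_0|_{\rm p}\le J^2\delta\le1/3$. Put $S_1=N_1-N_1E_0N_1$ and $S_2=N_2+N_2E_0N_2$. Then $0\preceq S_k\preceq2N_k$ and $G-N_1+N_2=-S_1+S_2+\Gamma E_0$. If $0\preceq X+E\preceq I$, the right side of (11) is therefore at most

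$$S_1\bullet X+S_2\bullet(I-X)+\tfrac12E_0\bullet\Gamma E_0\le4.5n.$$

Thus $L(X,y)\le F(y)\le L(X,y)+4.5n$. The two logarithms in (10) sum to a number in $[-n\ln(2\kappa),-n\ln4]$. The last term of (10) lies between 0 and $\rho Jn\delta^2\le n$. This gives (b).

(c) Let $\Delta=\mathcal B^T(u-y)$ and

$$E=\rho\mathcal KG+\frac{\mathcal K\Delta}{2J\|\Delta\|_{\mathcal K}},$$

omitting the second term if $\Delta=0$. By Lemma 3.1(b), $|E|_{\rm p}\le1$, so $0\preceq X+E\preceq I$. Hence

$$F(u)\ge L(X+E,u)=L(X+E,y)+g^T(u-y)+\frac1{2J}\|\Delta\|_{\mathcal K}.$$

By (9), $|G\bullet E|\le3n|E_0|_{\rm p}\le n$. Each of $|N_1\bullet E|$, $|N_2\bullet E|$ and $E\bullet\Gamma E$ is also at most $n$. So (11) gives $L(X+E,y)\ge L(X,y)-3.5n\ge F(y)-8n$. □

The last term in (c) will absorb the error in a random estimate of $g$.

## 4 Computation of the primal step

We store $X$, $N_1$, $N_2$, $PXP^T$, $\mathcal A^Ty$ and the Cholesky factors of the $J$ matrices $K_\tau^{-1}$. A product of $Z(y)$, $G$ or $K_\tau$ with a vector then costs $O(n^2)$ operations. The matrices $Z(y)$ and $G$ are not formed.

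The next procedure restores centering after $y$ has moved. All operators and norms in it refer to the input $X$.

**Algorithm CENTER.** Start with $W=0$ and repeat the following steps.

- (Search) Let $\tilde G=G-\mathcal HW$. Find $\tau$ and vectors $v,v'$, supported on one common block, such that $v^TK_\tau^{-1}v=v'^TK_{\tau'}^{-1}v'=1$ and
$$\theta:=v^T(\mathcal H\mathcal K\tilde G)v'\ge\tfrac12|\mathcal H\mathcal K\tilde G|_{\rm d}.$$
- (Stopping test) If $\theta\le\delta/(4J)$, return $X^+=X+W$.
- (Rank-two step) Otherwise add $\frac\theta{3J}D$ to $W$, where $D=\frac12(vv'^T+v'v^T)$.

The search asks for largest singular values to within a factor 2, for each $\tau$ and each block. The power method with a random start achieves this in $O(\log\Lambda)$ iterations, with failure probability below any fixed power of $1/\Lambda$ [14]. A product of $\mathcal H\mathcal K\tilde G=\sum_{k,\tau}N_kK_\tau\tilde GK_{\tau'}N_k$ with a vector costs $O(Jn^2)$. Until Section 5.2 we assume that all random estimates succeed.

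**Proposition 4.1** *Suppose $|G|_{\rm d}\le2\delta$. Then CENTER stops, say after $t\ge0$ rank-two steps. The pair $(X^+,y)$ is centered, and*

$$V(X^+,y)\le V(X,y)-t\delta^2.$$

*The cost, including the update of the stored matrices, is $\tilde O((1+t)n^2)$.*

**Proof.** Lemma 3.1 applies by Lemma 3.2(a). By Lemma 3.1(a) and (8),

$$\|\mathcal HD\|_{\mathcal K}^2\le J\,D\bullet\mathcal HD\le3J.$$

Also $\tilde G\bullet\mathcal K\mathcal HD=\theta$. So each rank-two step lowers $\|\tilde G\|_{\mathcal K}^2$ by at least $\theta^2/(3J)$. The procedure therefore stops, and at that point

$$\|\tilde G\|_{\mathcal K}^2\le\|G\|_{\mathcal K}^2-\frac{t\delta^2}{48J^3}.\tag{12}$$

The stopping test and Lemma 3.1(c) give $|\tilde G|_{\rm d}\le\delta/2$. Since $\mathcal HW=G-\tilde G$, Lemma 3.1(d) gives $w:=|W|_{\rm p}\le3J^2\delta$. In particular $0\prec X^+\prec I$. The rank of $W$ is at most $2t$.

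Let $W_k=N_k^{1/2}WN_k^{1/2}$. Expanding $(X+W)^{-1}$ and $(I-X-W)^{-1}$ shows that the new residual is $G^+=\tilde G+\Xi$, where

$$\Xi=N_1^{1/2}W_1^2(I+W_1)^{-1}N_1^{1/2}-N_2^{1/2}W_2^2(I-W_2)^{-1}N_2^{1/2}.$$

The rank of $\Xi$ is at most $4t$. By (8), $|\Xi|_{\rm d}\le3w^2\le27J^4\delta^2\le\delta/4$. Hence $|G^+|_{\rm d}\le3\delta/4$ in the old norm, and

$$\|G^+\|_{\mathcal K}^2-\|\tilde G\|_{\mathcal K}^2=\sum_\tau\Xi_\tau\bullet(G^+_\tau+\tilde G_\tau)\le135\,tJ^5\delta^3.\tag{13}$$

Next we account for the change of norms. We have $(1+w)^{-1}N_k\preceq N_k^+\preceq(1-w)^{-1}N_k$, and $N_k^+-N_k$ has rank at most $2t$ for $k=1,2$. Therefore

$$K_\tau^+=K_\tau^{1/2}(I+Y_\tau)K_\tau^{1/2},\qquad\|Y_\tau\|_2\le w,\qquad\mathrm{rank}(Y_\tau)\le4t,$$

for some symmetric $Y_\tau$. In the new norm, $|G^+|_{\rm d}$ is thus at most $(1+w)3\delta/4\le\delta$, so the new pair is centered. Moreover,

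$$\|G^+\|_{\mathcal K^+}^2=\sum_\tau\mathrm{Tr}\big[(I+Y_\tau)G_\tau^+(I+Y_{\tau'})(G_\tau^+)^T\big]\le\|G^+\|_{\mathcal K}^2+12\,tJw\delta^2.\tag{14}$$

The error terms in (13) and (14) total at most $171\,tJ^5\delta^3\le t\delta^2/(96J^3)$. By (12), the last term of (10) falls by at least $t\delta^2J^6/192$.

By concavity, (9) and Lemma 3.1(d), the other terms of (10) rise by at most

$$G\bullet W\le3\cdot2t\cdot w\cdot2J^2\delta\le36\,tJ^4\delta^2.$$

Since $J\ge100$, the net decrease is at least $t\delta^2$.

Finally, each stored matrix changes by a known matrix of rank $O(t)$. The Sherman-Morrison-Woodbury formula and Cholesky updating [5] cost $O(Jtn^2)$ in total. If $t>n$, we recompute from scratch within the same bound. □

## 5 Computation of the dual step

Forming $\mathcal KG$ would take matrix-matrix products, so we sample it. For each $\tau$, draw $q$ independent Gaussian vectors $\xi$ with mean zero and covariance $K_\tau$. Let $\widehat K_\tau$ be the block diagonal part of the average of the matrices $\xi\xi^T$. Put

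$$\widehat{\mathcal K}=\sum_\tau K_\tau\circledast\widehat K_{\tau'}.$$

Each block of $\widehat{\mathcal K}G$ has rank at most $2qJ$, and its factors come from $O(qJ)$ matrix-vector products.

**Lemma 5.1** *For every constant $c$ there is $q=O(\log^2\Lambda)$ such that, for fixed $\Delta,E\in\mathcal S$, with probability at least $1-\Lambda^{-c}$,*

$$|\Delta\bullet(\widehat{\mathcal K}-\mathcal K)E|\le\tfrac12\|\Delta\|_{\mathcal K}\,|E|_{\rm d}.\tag{15}$$

**Proof.** For independent standard Gaussian vectors $\zeta_{\tau i}$,

$$\Delta\bullet\widehat{\mathcal K}E=\frac1q\sum_\tau\sum_{i=1}^q\zeta_{\tau i}^T\Delta_\tau^TE_\tau\zeta_{\tau i}.$$

This is a quadratic form $\zeta^TS\zeta$ with mean $\Delta\bullet\mathcal KE$ and $\|S\|_F\le\|\Delta\|_{\mathcal K}|E|_{\rm d}/\sqrt q$. By the Hanson-Wright inequality [22], a deviation above $r\|S\|_F$, for $r\ge1$, has probability at most $2e^{-c_0r}$, where $c_0>0$ is absolute. Take $r=\sqrt q/2$. □

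**Algorithm CUT.** The input is a centered pair $(X,y)$ and a target $z$ with $\|z\|_2\le R$. Repeat the following steps.

- (Sampling) Let $\Delta=\mathcal B^T(z-y)$. Draw a fresh $\widehat{\mathcal K}$ and set
$$s=(\Delta\bullet\widehat{\mathcal K}\Delta)^{1/2},\qquad\widehat X=X+\rho\widehat{\mathcal K}G+\frac1{8Js}\widehat{\mathcal K}\Delta.$$
Omit the last term if $s=0$.
- (Cut test) If $\Delta\bullet\widehat X\ge b^T(z-y)$, return the current pair and $\hat g=\mathcal B(\widehat X)-b$.
- (Dual step) Otherwise replace $y$ by $y+\alpha(z-y)$, where $\alpha=\min\{1,\delta/(2s)\}$, with $\alpha=1$ if $s=0$.
- (Primal step) Apply CENTER.

Call a dual step *short* if $\alpha<1$. After a step with $\alpha=1$ we have $y=z$, and the next cut test succeeds. So all but at most two passes make a short step.

A call applies $\mathcal A^T$ once, to $z$, and $\mathcal A$ once, to $P\widehat XP^T$. Apart from these and CENTER, a pass costs $\tilde O(n^2+m)$. Indeed, $\Delta\bullet X=(\mathcal A^Tz-\mathcal A^Ty)\bullet PXP^T$, and $\widehat X-X$ has low rank in each block.

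**Proposition 5.1** *In CUT, the pair is centered at the start of every pass. No step increases $V$, and each short step lowers it by at least $\delta^2$. For any $u$ fixed before the call, the output satisfies*

$$F(u)\ge F(y)-8n+\hat g^T(u-z).\tag{16}$$

**Proof.** Let $\Delta_u=\mathcal B^T(u-y)$. In each pass we use (15) for the pairs $(\Delta,\Delta)$, $(\Delta,G)$, $(\Delta_u,G)$ and $(\Delta_u,\Delta)$. All four are determined before $\widehat{\mathcal K}$ is drawn. The first gives $\|\Delta\|_{\mathcal K}\le\sqrt2\,s$. Recall that $\rho\delta=J^{-2}$.

Suppose the cut test fails. Then

$$g^T(z-y)\le-\frac s{8J}+\frac{\rho\delta}2\|\Delta\|_{\mathcal K}\le-\frac s{10J}.$$

Since $\alpha s\le\delta/2$, the dual step changes $V$ by

$$\alpha g^T(z-y)+\frac\rho2\alpha^2\|\Delta\|_{\mathcal K}^2\le-\frac{\alpha s}{10J}+\rho(\alpha s)^2\le-\frac{\alpha s}{20J}.$$

For a short step the right side is $-\delta/(40J)\le-\delta^2$. The residual changes by $\alpha\Delta$, and $|\alpha\Delta|_{\rm d}\le\delta$. So Proposition 4.1 applies to the primal step.

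Suppose instead that the test succeeds, which means $\hat g^T(z-y)\ge0$. Then

$$\begin{aligned}\hat g^T(u-z)\le\hat g^T(u-y)&\le g^T(u-y)+\Big(\frac{\rho\delta}2+\frac{3\|\Delta\|_{\mathcal K}}{16Js}\Big)\|\Delta_u\|_{\mathcal K}\\&\le g^T(u-y)+\frac1{2J}\|\Delta_u\|_{\mathcal K},\end{aligned}$$

where the fraction involving $s$ is absent if $s=0$. Now (16) follows from Lemma 3.2(c). □

### 5.1 Choice of the targets

The targets come from a cutting plane method. The methods of [11, 15] would serve, but they use fast matrix multiplication, so we give one that does not. It works with an oracle that answers a query $x\in\mathbb R^d$ by a unit vector $a$ with $a^Tx\le0$.

**Lemma 5.2** *Let $0<\eta<1$. There is a deterministic method that stops after $O(d\log^2(2/\eta))$ queries and $O(d^3\log^3(2/\eta))$ operations. When it stops, no unit vector $x_*$ satisfies $a^Tx_*\ge\eta$ for all the answers $a$.*

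**Proof.** Keep a list of $N$ answers $a_i$, initially empty. Each has a weight $w_i>0$, a mark $r_i>0$ and an offset $e_i$. Put

$$v_i=w_ia_i,\qquad M=2I+\sum_iv_iv_i^T,\qquad x=\sum_i(1+e_i)v_i,$$

$$\Pi=\sum_i\big[\ln(w_i/r_i)+e_i-e_i^2\big]-\tfrac12\|x\|_2^2.$$

The potential $\Pi$ is a concave quadratic in $e$. Its maximizer is given by

$$1-2e_i=v_i^Tx,\qquad x=3M^{-1}\textstyle\sum_iv_i.\tag{17}$$

At each stage, perform the first of these steps that applies.

- (Reset) If some $|e_i|\ge1/4$, replace $w_i$ by $(1+e_i)w_i$ and $e_i$ by 0.
- (Move) If $e$ is not the maximizer, move it straight towards the maximizer. Stop early if some $|e_i|$ reaches $1/4$.
- (Drop) If some $i$ has $w_i<r_i$ and $v_i^TM^{-1}v_i\le1/36$, delete it and set $v=-(1+e_i)v_i$.
- (Query) Lower every mark with $r_i>w_i$ to $w_i$. Query $x$. Append the answer $a$ with $e=0$ and $w=r=(36a^TM^{-1}a)^{-1/2}$, and set $v=wa$.

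After a drop or a query, subtract $v_j^TM_0^{-1}v$ from every other offset $e_j$. Here $M_0$ is $M$ without the deleted or appended term.

*Change in the potential.* By (17), a drop or query changes $\Pi$ by $-x^Tv-v^TM_0^{-1}v$, apart from the bracket of the deleted or appended answer. For a query, $v^TM_0^{-1}v=1/36$. For a drop, it is at most $(5/4)^2/35<1/16$. Each offset changes by at most $(v^TM_0^{-1}v)^{1/2}\le1/4$, so $|e_j|\le1/2$ always. It follows that:

- a query lowers $\Pi$ by at most $1/36$;
- a drop raises it by at least $(1+e_i)(1-2e_i)-e_i+e_i^2-1/16\ge3/8$;
- a reset raises it by $\ln(1+e_i)-e_i+e_i^2\ge1/50$;
- a move does not lower it.

Now suppose that some unit vector $x_*$ satisfies $a^Tx_*\ge\eta$ for all answers so far.

*Length of the list.* Consider a query, just after the marks are lowered. Order the list by the time at which each mark was last set, and put $B_j=2I+\sum_{i\le j}r_i^2a_ia_i^T$. When $r_j$ was set, we had $r_j^2a_j^TM^{-1}a_j\ge1/36$ and $M\succeq B_{j-1}$. Hence $r_j\ge1/6$ and $\det B_j\ge\frac{37}{36}\det B_{j-1}$.

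By (17), $\|x\|_2^2=\sum_i(1+e_i)(1-2e_i)\le9N/8$. Also $\|x\|_2\ge x^Tx_*\ge\frac34\eta\sum_iw_i$. Thus $\mathrm{Tr}\,B_N\le2d+2N/\eta^2$, and

$$(37/36)^N\le\big(1+N/(d\eta^2)\big)^d.$$

So $N=O(d\log(2/\eta))$ at all times.

*Number of steps.* With $p_i=(1+e_i)w_i$, we have $\|x\|_2\ge\eta\sum_ip_i$ and

$$\Pi\le\sum_i\big[\ln(6p_i)-\eta^2p_i^2/2\big]\le N\ln(6/\eta).$$

Initially $\Pi=0$, and the number of queries is $N$ plus the number of drops. So there are $O(d\log^2(2/\eta))$ resets, drops and queries. Two moves never occur in succession. Each step costs $O(d^2+dN)$ if $M^{-1}$ is maintained by rank-one updates.

We stop the method as soon as $N$ or the number of steps exceeds these bounds. At that point no such $x_*$ exists. □

### 5.2 Proof of Theorem 3.1

We show that one phase turns a point $y$ of the ball with $F(y)\le F_*+2Jn$ into one with $F(y)\le F_*+Jn$, in scaled units.

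*Start of the phase.* Compute the eigenvalue decomposition of each block of $Z(y)$. For each eigenvalue $t$ of block $j$, solve

$$t=\gamma_jx-1/x+1/(1-x)$$

for $x\in(0,1)$ by bisection, with residual at most $\delta$. This gives $X$ with $\|G\|_2\le\delta$. Since $K_\tau\preceq I/\tau_1$, we have $|G|_{\rm d}\le\|G\|_2$, so the pair is centered. The cost, including the stored matrices, is $\tilde O(n^3)$.

*The oracle.* Let $\beta=1/(2\Lambda^7)$. Run the method of Lemma 5.2 with $d=m+1$ and $\eta=\beta/(2\sqrt m)$. Answer a query $x=(x',x_0)\in\mathbb R^m\times\mathbb R$ as follows.

- If $\|x'\|_2\ge x_0$, return the unit vector along $(-x'/\|x'\|_2,1)$, or $(0,1)$ if $x'=0$.
- Otherwise call CUT with the current pair and $z=Rx'/x_0$. If $\hat g=0$, end the phase. If not, return the unit vector along $(-\hat g,\hat g^Tz/R)$.

*Progress.* Let $\bar y=(1-\beta)y_*$. We use (16) for the $2m$ points $u$ obtained by adding $\pm\beta R$ to one coordinate of $\bar y$. By (7), they satisfy $F(u)\le F_*+1$.

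Suppose $\hat g^T(u-z)<0$ for all these points and all calls. Then $\hat g^T(z-\bar y)>\beta R\|\hat g\|_2/\sqrt m$ in every call. The unit vector $x_*$ along $(\bar y/R,1)$ then satisfies $a^Tx_*\ge\eta$ for answers of both kinds. This contradicts Lemma 5.2.

So (16) gives $F(y)\le F_*+9n$ at the end of some call. Since $V$ never increases, Lemma 3.2(b) shows that the last point of the phase satisfies

$$F(y)\le F_*+9n+Jn/2\le F_*+Jn.$$

*Cost.* By Lemma 3.2(b), $V$ falls by at most $3Jn$ during the phase. By Propositions 4.1 and 5.1, the total number of rank-two steps and short steps is at most $3Jn/\delta^2=\tilde O(n)$. There are $\tilde O(m)$ calls of CUT. The phase thus uses $\tilde O(m)$ applications of $\mathcal A$ and $\mathcal A^T$, and

$$\tilde O\big((m+n)(n^2+m)+m^3\big)=\tilde O(m^3+n^3)$$

further operations.

*All phases.* Start from $y=0$ with $\mu=\Lambda^3$. The unscaled $F$ is $2\Lambda^2$-Lipschitz, so the initial scaled gap is at most 2. Halve $\mu$ after each phase, and stop after the first phase with $\mu\le\Lambda^{-3}$. The unscaled gap is then at most $Jn\mu\le1/\Lambda\le\epsilon$.

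Up to the first failure, the algorithm relies on $\Lambda^{O(1)}$ random estimates. Each fails with conditional probability at most $\Lambda^{-c}$. A union bound with $c$ large gives success probability at least $1-1/\Lambda$. We abort any run that exceeds the stated operation count. □

## 6 Quadratic SDP and linear SDP with an upper bound

In this section there is a single block, and the data are unscaled. We first recover a primal solution from Theorem 3.1.

**Proposition 6.1** *Let $\gamma\ge1/\Lambda$. An $\epsilon$-minimizer of*

$$\frac\gamma2\|Y\|_F^2+C\bullet Y+R\|\mathcal B(Y)-b\|_2\qquad\text{over }0\preceq Y\preceq I\tag{18}$$

*can be found within the bounds of Theorem 3.1.*

**Proof.** Take $\Gamma=\gamma I$. The objective in (18) is $-\min_{\|y\|_2\le R}L(Y,y)$. The maximizer $Y(y)$ in (6) is unique, and it is obtained by clipping the eigenvalues of $Z(y)/\gamma$ to $[0,1]$. So $\nabla F(y)=\mathcal B(Y(y))-b$.

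Optimality of $y_*$ gives $L(Y(y_*),y)\ge F_*$ on the ball. Thus $(Y(y_*),y_*)$ is a saddle point, and $Y(y_*)$ solves (18). By strong concavity of $L(\cdot,y)$,

$$\frac\gamma2\|Y(y)-Y(y_*)\|_F^2\le F(y)-L(Y(y_*),y)\le F(y)-F_*.$$

The objective in (18) is $\Lambda^{O(1)}$-Lipschitz on its domain. It therefore suffices to apply Theorem 3.1 with accuracy $\Lambda^{-c}$, for a large constant $c$, and return $Y(y)$. □

Call $X$ an *$\epsilon$-solution* of (1) or (2) if it satisfies the matrix inequalities exactly, $\|\mathcal A(X)-b\|_2\le\epsilon$, and its objective value is at most the optimal value plus $\epsilon$.

**Theorem 6.1** *Suppose (1) has an optimal solution $X_*$ with $\|X_*\|_F\le\Lambda$, and let $U\succeq0$ be given.*

*(a) If $\mathcal Q=U\circledast U$, an $\epsilon$-solution can be found with $\tilde O(m)$ applications of $\mathcal A$ and $\mathcal A^T$ and $\tilde O(m^3+n^3)$ further operations.*

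*(b) If $U\circledast U\preceq\mathcal Q\preceq\chi\,U\circledast U$ for a given $\chi\ge1$, the same holds with both counts multiplied by $\sqrt\chi$, and with $\tilde O(\sqrt\chi)$ applications of $\mathcal Q$.*

**Proof.** Let $U_1=U+\Lambda^{-5}I$, and add $U_1\circledast U_1-U\circledast U$ to $\mathcal Q$. This never lowers the objective, and it raises the value at $X_*$ by at most $\epsilon/2$. The new operator lies between $U_1\circledast U_1$ and $\chi\,U_1\circledast U_1$, where $\chi=1$ in case (a).

Substitute $X=PYP^T$ with $P=\sqrt2\,\Lambda U_1^{-1/2}$. Then $X_*$ corresponds to a matrix $Y_*$ with $0\preceq Y_*\preceq I$. The objective becomes a quadratic $p(Y)$ whose Hessian has eigenvalues in $[\gamma,\chi\gamma]$, where $\gamma=4\Lambda^4$.

Let $\Omega=\Lambda^{O(1)}$ bound $|p|$ on $0\preceq Y\preceq I$, and let $R=(2\Omega+1)/\epsilon$. Suppose $Y$ minimizes

$$p(Y)+R\|\mathcal B(Y)-b\|_2\qquad\text{over }0\preceq Y\preceq I\tag{19}$$

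to within $\epsilon/2$. Comparison with $Y_*$ gives $p(Y)\le p(Y_*)+\epsilon/2$ and $\|\mathcal B(Y)-b\|_2\le\epsilon$. So $PYP^T$ is an $\epsilon$-solution.

In case (a), problem (19) has the form (18), with data of size $\Lambda^{O(1)}$.

In case (b), we may assume $\chi\ge2$. Apply the accelerated proximal gradient method to (19), with smooth part $p$. Each proximal subproblem has the form (18), with data of size $\Lambda^{O(1)}$. If each is solved to accuracy $\epsilon'$, then by [23, Proposition 4] the error after $k$ iterations is

$$O\big((1-\chi^{-1/2})^ke_0+\chi k^2\epsilon'\big),$$

where $e_0=\Lambda^{O(1)}$ is the initial error. Take $k=O(\sqrt\chi\log\Lambda)$. Take $\epsilon'$, and the failure probability of each subproblem, to be a sufficiently large fixed power of $1/\Lambda$. □

**Theorem 6.2** *If (2) is feasible, an $\epsilon$-solution can be found with $\tilde O(m)$ applications of $\mathcal A$ and $\mathcal A^T$ and $\tilde O(m^3+n^3)$ further operations.*

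**Proof.** With $P=U^{1/2}$, the map $Y\mapsto PYP$ takes $\{0\preceq Y\preceq I\}$ onto $\{0\preceq X\preceq U\}$, even when $U$ is singular. Use (19) as above, with $p(Y)=\frac\epsilon{2n}\|Y\|_F^2+(PCP)\bullet Y$. The quadratic term lies between 0 and $\epsilon/2$. □

**Corollary 6.1** *Suppose $U\succ0$ and $\|U^{-1}\|_2\le\Lambda$. A correlation matrix within Frobenius distance $\epsilon$ of the solution of (5) can be found in $\tilde O(n^3)$ operations.*

**Proof.** Problem (5) is equivalent to (1) with $m=n$, $\mathcal Q=U\circledast U$ and $C=-UX_0U$. Its solution has Frobenius norm at most $n$. Compute an $\epsilon'$-solution and scale it symmetrically to have unit diagonal. This changes each entry by at most $\epsilon'$, so the result is feasible and $\Lambda^{O(1)}\epsilon'$-optimal. The quadratic objective is $\Lambda^{-2}$-strongly convex, so $\epsilon'=\Lambda^{-c}$ suffices for a large constant $c$. □

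**Remark 6.1** *These results do not assume strict feasibility, strict complementarity, nondegeneracy or surjectivity of $\mathcal A$. The Schur complement matrix may be as ill-conditioned as the bound $\Lambda$ on the data permits, or singular.*

## 7 Convex trace functions

Let $Z(y)=\mathcal A^Ty-C$. Suppose its eigenvalues lie in a given interval $[t_0,t_1]\subseteq[-\Lambda,\Lambda]$ whenever $\|y\|_2\le R$.

**Theorem 7.1** *Let $f$ be convex and $\Lambda$-Lipschitz on $[t_0,t_1]$. Suppose this interval is divided into $k$ given subintervals, and that $f''$ exists and is continuous and monotone in the interior of each. Suppose $f''$ and the one-sided derivatives of $f$ can be evaluated at unit cost. Then an $\epsilon$-minimizer of (4) can be found with $\tilde O(m)$ applications of $\mathcal A$ and $\mathcal A^T$ and $\tilde O(m^3+k^3n^3)$ further operations.*

**Proof.** Up to an affine function, $f(t)=\int(t-s)_+\,d\nu(s)$, where the measure $\nu$ is the second derivative of $f$ on $(t_0,t_1)$. Its mass is at most $2\Lambda$. Let $\eta=\Lambda^{-5}$.

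*A partition.* At distance at least $\eta$ from the ends of its subinterval, $f''\le2\Lambda/\eta$, by monotonicity. For each level $2^i\eta\le2\Lambda/\eta$ with $i\ge0$, locate by bisection, to within $\eta$, the place where $f''$ crosses that level. This partitions $(t_0,t_1)$ into $O(k\log\Lambda)$ intervals $I$ of three kinds:

- *short*, with $|I|\le\eta$ (these contain all the kinks);
- *flat*, with $f''\le\eta$;
- *regular*, with $c_I\le f''\le2c_I$ for some $c_I\le2\Lambda/\eta$.

Let $a_I$ be the left end of $I$. Delete the mass on flat intervals, and move the mass of each short interval to $a_I$. This changes $f$ by at most $4\eta\Lambda^2$, and the objective by at most $\epsilon/4$. Up to an affine function, the new $f$ is $f_1+f_2+f_3$, where

$$f_1(t)=\sum_{I\ \rm short}\nu(I)\,\phi_0(t-a_I),\qquad f_2(t)=\sum_{I\ \rm regular}c_I|I|\,\phi_{|I|}(t-a_I),$$

$$f_3(t)=\sum_{I\ \rm regular}\int_I(t-s)_+\,(f''(s)-c_I)\,ds.$$

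Note that $f_2''=c_I$ on each regular interval. Hence $f_3$ and $f_2-f_3$ are convex and continuously differentiable on $\mathbb R$.

*Upper models.* Let $\Phi_i(y)=\mathrm{Tr}\,f_i(Z(y))$, and absorb all affine terms into $\Phi_1$. We must minimize $\Phi=\Phi_1+\Phi_2+\Phi_3$ to within $\epsilon/2$. The trace of a convex function of a symmetric matrix is convex. So $\Phi_3$ and $\Phi_2-\Phi_3$ are convex, and $\nabla\Phi_2$ is Lipschitz with constant $\lambda=2\Lambda^3/\eta$.

We use the Bregman proximal gradient method [2, 17]. Let

$$D(u,y)=\Phi_2(u)-\Phi_2(y)-\nabla\Phi_2(y)^T(u-y),$$

$$M_t(u)=\Phi_1(u)+\Phi_2(u)+\Phi_3(y_t)+\nabla\Phi_3(y_t)^T(u-y_t)+D(u,y_t).$$

The two convexity properties give $\Phi\le M_t\le\Phi+D(\cdot,y_t)$.

Up to an affine function, $M_t=\Phi_1+2\Phi_2$. Since $c\,\phi_\gamma(t)=\phi_{c\gamma}(ct)$ for $c\ge0$, this has the form (6), with $O(k\log\Lambda)$ blocks of order $n$. Each block is a multiple of $Z(y)-a_I\mathrm{Id}$. So an application of the new constraint map or its adjoint needs only one application of $\mathcal A$ or $\mathcal A^T$. The linear term is computed from one eigenvalue decomposition of $Z(y_t)$.

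Start from $y_0=0$. Let $y_{t+1}$ be an $\epsilon'$-minimizer of $M_t$ over the ball, found by Theorem 3.1.

*Convergence.* Let $\bar y$ be an exact minimizer of $M_t$ over the ball. Since $M_t-2\Phi_2$ is convex,

$$M_t(u)\ge M_t(\bar y)+2D(u,\bar y)\qquad\text{for }\|u\|_2\le R.\tag{20}$$

Hence $D(y_{t+1},\bar y)\le\epsilon'/2$, and so $\|\nabla\Phi_2(y_{t+1})-\nabla\Phi_2(\bar y)\|_2\le\sqrt{\lambda\epsilon'}$.

Let $u_*$ minimize $\Phi$ over the ball, and put $D_t=D(u_*,y_t)$. Then

$$\begin{aligned}D_{t+1}&=D(u_*,\bar y)-D(y_{t+1},\bar y)+\big(\nabla\Phi_2(\bar y)-\nabla\Phi_2(y_{t+1})\big)^T(u_*-y_{t+1})\\&\le D(u_*,\bar y)+2R\sqrt{\lambda\epsilon'}.\end{aligned}$$

Combining this with (20) at $u=u_*$ gives

$$0\le\Phi(y_{t+1})-\Phi(u_*)\le D_t-2D_{t+1}+\epsilon'',\qquad\epsilon''=\epsilon'+4R\sqrt{\lambda\epsilon'}.$$

Thus $D_t\le2^{-t}D_0+\epsilon''$, and the error at $y_{t+1}$ is at most $2^{-t}D_0+2\epsilon''$. Since $D_0=\Lambda^{O(1)}$, it suffices to take $O(\log\Lambda)$ iterations. We take $\epsilon'$, and the failure probability of each iteration, to be a sufficiently large fixed power of $1/\Lambda$. □

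**Remark 7.1** *(a) The function $f(t)=|t|^p$, for fixed $1\le p<\infty$, has $k=2$. A rectangular matrix $M$ can be replaced by the symmetric matrix with off-diagonal blocks $M$ and $M^T$. So (3) holds for approximation in the nuclear norm and the Schatten norms, with $n$ the sum of the two dimensions.*

*(b) The sum of the $q$ largest eigenvalues of $Z$ is $\min_t\{qt+\mathrm{Tr}(Z-tI)_+\}$. Minimizing it therefore has the form (4) with one more variable, given a bound on a minimizer. The case $q=1$, applied to the matrix in (a), covers the spectral norm.*

*(c) Every convex Lipschitz semialgebraic function on an interval admits a subdivision of the required kind. So does $\ln(1+e^t)$, with $k=2$.*

## 8 Conclusions and future research

We have shown that the two problem classes of [25] can be solved to high accuracy within the bound (3), under the mild assumptions of Theorems 6.1 and 6.2. The dense work normally repeated at each interior-point iteration is replaced by updates of total rank $\tilde O(n)$. Through Theorem 7.1, the same algorithm handles convex trace functions whose second derivative has a fixed number of monotone pieces.

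The results are worst-case bounds in exact arithmetic. The powers of $\log\Lambda$ are large and have not been optimized, and we report no experiments. A practical version would need much longer steps and a rounding error analysis. For a general $\mathcal Q$, our bound still grows with $\sqrt\chi$. We also do not know whether the randomization can be removed, or whether the dependence on $k$ in Theorem 7.1 is necessary.
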